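# Anchor or Start Over: A Square-Root Law for Prediction Churn

Claude

*Autonomous unpublished manuscript*

## Abstract

When the data behind a deployed classifier change, the next model can be trained from scratch or anchored to its predecessor. We determine what the anchor is worth. Suppose that an $\epsilon$ fraction of the examples changes, and that every model must have error within $\alpha$ of the best classifier in a class of VC dimension $d$. With $O(d/\alpha^2)$ examples, anchoring achieves the optimal churn $\Theta(\epsilon/\alpha)$ at every launch. We prove that training from scratch with this many examples has optimal churn $\Theta(\sqrt{\epsilon/\alpha})$ for halfspaces in high dimension. The lower bound covers every learning algorithm, including ensembles and algorithms that reuse their random seed. Multiplying the sample size by $\lambda$ lowers the churn by at most a factor $O(\log^2\lambda)$, and no polynomial sample size closes the gap. We also give a learner that matches the anchor without using one. For fixed $\alpha$, the factor of extra data needed to do so is $\exp(\epsilon^{-\Theta(1)})$.

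## 1 The Price of Starting Over

A production classifier is retrained whenever labels are corrected, a feature is repaired, or the population drifts. Predictions that change for no reason disturb users and make the new version harder to evaluate. Cormier et al. [1] called the disagreement between consecutive models *churn*, and proposed to reduce it by anchoring each model to the previous one. Jiang et al. [2] developed this approach through distillation. A second line of work makes training itself more stable, for example by co-distillation [3] or label smoothing [4]. The second approach is attractive because the model then depends only on the current data. This leaves a basic question: can a sufficiently stable learner do everything that an anchor does?

Existing theory does not decide this. The analysis in [1] uses uniform stability [5] and treats the training sets as independent. Dagan and Feldman [6] showed that the best uniform stability with $m$ examples is $\tilde\Theta(d/(\alpha m))$. Summed over $\epsilon m$ edits, this gives churn $\tilde O(d\epsilon/\alpha)$, which is vacuous in high dimension. Work on replicability [7, 8] and model agreement [9] compares two runs on the *same* distribution, where averaging removes disagreement. Chakraborty et al. [10] bound the accuracy of stable estimators by interpolating between two distributions. Applied to churn, that argument constrains anchored training just as much. To our knowledge, no earlier result separates the two approaches.

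The contributions of this paper are: (I) a lower bound showing that training from scratch incurs the square root of the anchored churn, which is the main result, (II) a matching upper bound for every VC class, (III) a proof that the gap survives any polynomial amount of data, and (IV) a learner that closes the gap with exponentially more data, together with a proof that exponentially more is necessary. Table 1 summarizes the bounds.

Table 1: Churn per launch, with $u=\epsilon/\alpha$. The upper bounds hold for every class of VC dimension $d$. The lower bounds hold for halfspaces with $d$ large. Here $\lambda$ exceeds an absolute constant and $s\ge2$.

| Training | Examples | Lower bound | Upper bound |
|---|---|---|---|
| Anchored | $O(d/\alpha^2)$ | $u/10$ | $4u$ |
| From scratch | $\lambda d/\alpha^2$ | $c\sqrt u/\ln^2\lambda$ | $2\sqrt u$ |
| From scratch, $u=1/d$ | $d^s/\alpha^2$ | $c_su^{1-1/(2s)}/\sqrt{\ln(1/u)}$ | $2\sqrt u$ |
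| From scratch | $e^{O(\alpha/\epsilon^2)}\,d/\alpha^2$ | $u/10$ | $4u$ |

### 1.1 Small Changes Spread

One might expect a fix that touches few examples to affect few predictions. With enough data to estimate the label distribution at each point separately, this can be arranged. A learner that generalizes, however, must let labels in one region influence predictions in another. We show that this forces a local change to spread. Ignoring constants, a change to 0.01% of the examples at a tolerance of 1% costs 1% churn with an anchor and can cost 10% without one.

### 1.2 The Cost of Testing

If a new model gains accuracy $\Delta$ with churn $C$, each changed prediction is a win with probability $\frac12+\frac{\Delta}{2C}$ [1, Appendix E]. Confirming the gain takes on the order of $(C/\Delta)^2$ labeled disagreements. At a given gain, churn $\sqrt u$ in place of $u$ multiplies this number by $1/u$.

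## 2 Churn Under Changing Data

A *classifier* is a function $f:\mathcal X\to[-1,1]$ that predicts $+1$ at $x$ with probability $(1+f(x))/2$. For a distribution $\mathcal D$ on $\mathcal X\times\{-1,1\}$, the error and the churn are

$$\operatorname{err}_{\mathcal D}(f)=\tfrac12\,\mathbb E[1-Yf(X)],\qquad C(f_1,f_2)=\tfrac12\,\mathbb E|f_1(X)-f_2(X)|. \tag{1}$$

For $\pm1$-valued classifiers these are the usual quantities. In general, draw one threshold $R$ uniformly from $[-1,1]$ and deploy $\operatorname{sign}(f-R)$ at every launch. The expected error and disagreement of these hard classifiers are exactly (1).

Let $\mathcal H$ be a class of $\pm1$-valued functions of VC dimension $d\ge1$, satisfying the usual measurability conditions. We write $\operatorname{err}_T$ for the error on a training set $T$. Throughout,

$$0<\epsilon\le\alpha\le 1/50,\qquad u=\epsilon/\alpha .$$

### 2.1 Changes to the Data

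An *$\epsilon$-change* is a joint law of two labeled examples $(Z,Z')$ with $\Pr\{Z\ne Z'\}\le\epsilon$. Its marginals are the old distribution $\mathcal D$ and the new distribution $\mathcal D'$. Taking $m$ independent copies gives the old and new training sets $T$ and $T'$. We measure churn under $\mathcal D$. A *label change* is a change that never alters $X$.

A *chain* is a sequence of training sets $T_k\sim\mathcal D_k^m$ in which each consecutive pair arises from an $\epsilon$-change. The total drift along a chain is unrestricted.

### 2.2 Training From Scratch

A *learner* $A$ maps a training set $T$ of size $m$ to a classifier $A_T$. It is *$\alpha$-accurate* if, for every $\mathcal D$,

$$\mathop{\mathbb E}_{T\sim\mathcal D^m}\operatorname{err}_{\mathcal D}(A_T)\le\inf_{h\in\mathcal H}\operatorname{err}_{\mathcal D}(h)+\alpha .$$

Its churn is $C_\epsilon(A)=\sup\mathbb E\,C(A_T,A_{T'})$, where the supremum is over all $\epsilon$-changes. We do not restrict its output or its running time.

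**On Random Seeds:** Replacing a randomized learner by its mean prediction preserves its error. By Jensen's inequality it does not increase churn, however the two runs share their randomness. Our lower bounds therefore apply to randomized learners.

**On Unlearning:** Exact unlearning requires an updated model to have the same law as a model retrained on the edited data [11]. Such an update is one way of coupling two runs, so the lower bounds for training from scratch apply to it too.

## 3 Training Procedures

We use three procedures for the upper bounds. Only the first sees the previous model.

### 3.1 Anchored Mixing

Let $h_T$ minimize $\operatorname{err}_T$ over $\mathcal H$. Define the stabilization operator

$$\mathcal S(f,T)=(1-w)f+w\,h_T,$$

where $w\in[0,1]$ is the least weight for which the result has training error at most $\operatorname{err}_T(h_T)+\alpha/2$. Along a chain, launch $f_1=h_{T_1}$ and then $f_{k+1}=\mathcal S(f_k,T_{k+1})$. Mixing with the old model is the idea behind the operators of [1, 2].

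### 3.2 Regularized Prediction

Split $T$ into a labeled part $T_0$ and the remaining $r=\lfloor m/2\rfloor$ points $x_1,\dots,x_r$. To predict at $x_0$, maximize

$$U(g)=\frac1{|T_0|}\sum_{(x,y)\in T_0}y\,g(x)-\frac{\alpha}{2(r+1)}\sum_{i=0}^r g(x_i)^2 \tag{2}$$

over mixtures $g$ of members of $\mathcal H$, and return $g(x_0)$. This is a finite-dimensional concave problem. The values $g(x_0),\dots,g(x_r)$ at the maximum are unique.

### 3.3 Layered Training

Let $[z]_u$ denote $z$ clipped to $[-u,u]$. Define

$$\mathcal F_0=\mathcal H,\qquad \mathcal F_{j+1}=\{f-[f-g]_u: f,g\in\mathcal F_j\}. \tag{3}$$

These classes are nested, and each takes values in a finite subset of $[-1,1]$. Let $J=\lceil 6/(\alpha u^2)\rceil$. For $0\le j<J$, let $f_j\in\mathcal F_j$ maximize the training average of $yf(x)-\frac\alpha2f(x)^2$. Return the average of $f_0,\dots,f_{J-1}$.

## 4 Theoretical Results

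Below, $c,c_0,c_1,\lambda_0$ are positive absolute constants, with $\lambda_0\ge2$, and $c_s>0$ depends only on $s$. The theorems are proved in the appendix. We begin with an elementary benchmark.

**Theorem 1** (Anchored Churn). *If $m\ge\lambda_0d/\alpha^2$, then along every chain, anchored mixing has expected excess error at most $\alpha$ and expected churn at most $4u$ at every launch. Conversely, for any $m$, every procedure with this accuracy has expected churn at least $u/10$ at some launch of some chain.*

Without an anchor, the same sample size still gives a bound that is free of the dimension.

**Theorem 2** (Churn From Scratch). *If $m\ge\lambda_0d/\alpha^2$, regularized prediction is $\alpha$-accurate and has $C_\epsilon(A)\le2\sqrt u$. An $\alpha$-accurate variant has expected churn at most $\min\{\sqrt u,\ u\sqrt{d\ln(m+2)}\}$ under label changes.*

Our main theorem shows that the square root cannot be avoided.

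**Theorem 3** (Lower Bound for All Learners). *Let $\mathcal H$ be the halfspaces $x\mapsto\operatorname{sign}(\theta\cdot x)$ on $\mathbb R^d$. Let $s\ge1$ be an integer and $2\le\lambda\le d^s$. Suppose that $A$ is $\alpha$-accurate and that either*

*(a) $m\le\lambda d/\alpha^2$, or*

*(b) $m$ is arbitrary, and $A$ outputs mixtures over a fixed class of VC dimension at most $\lambda d$.*

*Then for every integer $t\ge1$, even if only label changes are allowed,*

$$C_\epsilon(A)\ \ge\ c_s\,\frac{\min\{u\,d^{1/(2t)},\ \sqrt u\,\lambda^{-1/(2t)}\}}{t\sqrt{t\ln(2t)+\ln\lambda}}. \tag{4}$$

For constant $\lambda\le d$, taking $t=1$ gives $\Omega(\min\{u\sqrt d,\sqrt u\})$. This matches Theorem 2 up to a constant when $d\ge1/u$. For label changes it matches up to $\sqrt{\ln(m+2)}$ at every $\epsilon$.

Larger $t$ handles larger samples. Take $s=1$, $t=\lceil\log_2\lambda\rceil$ and $d\ge(2/u)^t$. The numerator of (4) is then at least $\sqrt{u/2}$, and the denominator is $O(t^2)$.

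**Corollary 1** (Square-Root Law). *Let $\lambda\ge2$ and $d\ge(2/u)^{\lceil\log_2\lambda\rceil}$. Every $\alpha$-accurate learner of halfspaces with $m\le\lambda d/\alpha^2$ has*

$$C_\epsilon(A)\ge\frac{c}{\ln^2\lambda}\sqrt{\frac\epsilon\alpha}.$$

Thus Theorem 2 is optimal up to logarithms among all learners with sample size $d\cdot\operatorname{poly}(1/\alpha,1/\epsilon)$. To allow higher powers of $d$, take $\lambda=d^{s-1}$, $t=s$ and $u=1/d$. Both terms of the minimum in (4) then equal $u^{1-1/(2s)}$.

**Corollary 2** (Polynomial Samples). *Let $s,d\ge2$ be integers and $u=1/d$. Every $\alpha$-accurate learner of halfspaces with $m\le d^s/\alpha^2$ has $C_\epsilon(A)\ge c_su^{1-1/(2s)}/\sqrt{\ln(1/u)}$.*

In particular, no learner with sample size polynomial in $d,1/\alpha,1/\epsilon$ has churn $O(u)$, or even $u\cdot\operatorname{polylog}(d/\epsilon)$. Enough data does eventually replace the anchor, and the amount is still linear in $d$.

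**Theorem 4** (Matching the Anchor). *For every class of VC dimension $d$, if $m\ge e^{c_1\alpha/\epsilon^2}d/\alpha^2$, then layered training is $\alpha$-accurate and has $C_\epsilon(A)\le4u$.*

Corollary 1 and Theorem 4 together price the anchor in examples.

**Corollary 3** (Value of an Anchor). *Let $\lambda^*$ be the infimum of the $\lambda\ge2$ such that, in every dimension $d$, some $\alpha$-accurate learner of halfspaces with $m\le\lambda d/\alpha^2$ has churn at most $4u$. Then*

$$\Omega\big((\alpha/\epsilon)^{1/4}\big)\ \le\ \ln\lambda^*\ \le\ O\big(\alpha/\epsilon^2\big).$$

**On the Proof of Theorem 3:** The labels are driven by a sum of Gaussian fields $G_0,\dots,G_t$ on a grid $[N]^t$. The field $G_0$ is linear in the features, and $G_t$ is white noise. Each step between them makes the field independent across one more coordinate. An accurate learner must respond to some field, but it cannot respond to $G_t$. Its response therefore drops between two consecutive levels. A Gaussian identity expresses this drop as the influence of each slice of the grid on predictions *outside* that slice. Nearly orthogonal features force this influence to be widely spread, which produces churn.

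**On Borrowed Ideas:** Turning accuracy into correlation with the data comes from fingerprinting arguments [12]. Comparing averaged responses across levels follows Enflo's telescoping of traces [13]. Grouping coordinates into blocks appears in Peres's noise sensitivity bound [14]. Bourgain [15] proved a related superpolynomial rank bound for linear operators on $L^p$, whereas our learners are nonlinear and our changes have a prescribed size. Theorem 2 combines strong convexity [5] with leave-one-out symmetry [16], and its variant adds the exponential weighting used in [6]. Theorem 4 combines a learning-curve pigeonhole argument, as in [9], with a truncation familiar from $L^1$ contraction estimates [17].

## 5 Scope and Open Questions

The lower bounds are worst-case statements about high-dimensional problems with noisy labels. Their constants are small and not optimized, so they do not predict churn on a particular dataset. The upper bounds concern sample size and make no claim about computation.

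Two quantitative gaps remain. With $d^s/\alpha^2$ examples, $s\ge2$ and $u=1/d$, the optimal exponent of $u$ lies between $1/2$ and $1-1/(2s)$. The exact power of $1/\epsilon$ in Corollary 3 is also open.

# Appendix

Besides Pinsker's inequality, the proofs use three standard facts.

**(F1) VC bound** [18, Chapter 8]. Take a $\pm1$-valued class of VC dimension at most $D$, where $D\ge1$, and any $n$ points. If the $\xi_i$ are independent uniform signs or independent standard Gaussians, then $\mathbb E\sup_h|\frac1n\sum_i\xi_ih(x_i)|\le c_0\sqrt{D/n}$. By symmetrization, $\mathbb E\sup_{h\in\mathcal H}|\operatorname{err}_T(h)-\operatorname{err}_{\mathcal D}(h)|\le c_0\sqrt{d/m}$. Passing to mixtures changes neither supremum.

**(F2) Contraction** [19, Theorem 4.12]. If the $\xi_i$ are independent uniform signs and the $\psi_i$ are $\ell$-Lipschitz with $\psi_i(0)=0$, then $\mathbb E\sup_f|\sum_i\xi_i\psi_i(f(x_i))|\le2\ell\,\mathbb E\sup_f|\sum_i\xi_if(x_i)|$.

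**(F3) Weil's bound** [20, Theorem 5.38]. If $p$ is prime and $P\in\mathbb F_p[z]$ has degree $n$ with $1\le n<p$, then $|\sum_{z\in\mathbb F_p}e^{2\pi iP(z)/p}|\le(n-1)\sqrt p$.

## A Proof of Theorem 1

*Proof.* Each $f_k$ is a mixture over $\mathcal H$ with excess training error at most $\alpha/2$. By (F1), its expected excess error is at most $\alpha/2+2c_0\sqrt{d/m}\le\alpha$.

Let $\rho$ be the fraction of positions at which $T_k$ and $T_{k+1}$ differ. The excess training error $e$ of $f_k$ on $T_{k+1}$ is at most $\alpha/2+2\rho$. If $e\le\alpha/2$ then $w=0$. Otherwise $w=(e-\alpha/2)/e\le4\rho/\alpha$. Since $|f_{k+1}-f_k|\le2w$ pointwise and $\mathbb E\rho\le\epsilon$, the expected churn is at most $4u$.

For the converse, put all the mass on a point $x$ where $\mathcal H$ takes both labels. Move $\mathbb EY$ from $4\alpha$ to $-4\alpha$ in $\lceil4/u\rceil\le5/u$ equal steps. Each step can be realized by an $\epsilon$-change of labels. Accuracy requires $\mathbb Ef(x)\ge1/2$ at the first launch and $\mathbb Ef(x)\le-1/2$ at the last. The expected churns therefore sum to at least $1/2$, and one of them is at least $u/10$. $\square$

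## B Proof of Theorem 2

*Proof.* Let $(X_0,Y_0)$ be the test example. The objective (2) is symmetric in the indices $0,\dots,r$, so

$$\mathbb E[Y_0\,g(X_0)]=\mathbb E\,\frac1{r+1}\sum_{i=0}^rY_i\,g(X_i).$$

By (F1), this is within $O(\sqrt{d/m})$ of the expected average of $yg(x)$ over $T_0$. For each $h\in\mathcal H$, that average is at least $U(g)\ge U(h)$, and $\mathbb E\,U(h)=\mathbb E[Yh(X)]-\alpha/2$. The expected excess error is thus at most $\alpha/4+O(\sqrt{d/m})\le\alpha$.

For churn, draw the test example as a pair from the $\epsilon$-change too. Primes refer to the changed data. Write $\|v\|^2=\frac1{r+1}\sum_{i=0}^rv(X_i)^2$. Let $\rho_0$ and $\rho_1$ be the fractions of changed examples in $T_0$ and among the indices $0,\dots,r$. Optimality over a convex set gives $U(g)-U(g')\ge\frac\alpha2\|g-g'\|^2$ and $U'(g')\ge U'(g)$. Hence

$$\tfrac\alpha2\|g-g'\|^2\le(U-U')(g)-(U-U')(g')\le4\rho_0+\alpha\rho_1 .$$

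The pairs indexed $0,\dots,r$ are exchangeable, so

$$\mathbb E\Big[\mathbf 1\{X_0=X_0'\}\big(A_T(X_0)-A_{T'}(X_0')\big)^2\Big]\le\frac{8\epsilon}\alpha+2\epsilon\le9u .$$

The event $X_0\neq X_0'$ has probability at most $\epsilon$. The expected churn is therefore at most $\epsilon+\frac32\sqrt u\le2\sqrt u$.

For the variant, represent $g$ by a distribution $\pi$ on the label patterns of $\mathcal H$ on all $m+1$ points. By Sauer's lemma, the entropy $\operatorname{Ent}(\pi)$ is at most $\ell=d\ln(m+2)$. Add $\frac\alpha\ell\operatorname{Ent}(\pi)$ to (2). The excess error bound becomes $3\alpha/4+O(\sqrt{d/m})\le\alpha$.

A label change alters only the linear term of the objective. Adding the two optimality inequalities, and using Pinsker's inequality for the entropy term, gives

$$\alpha\|g-g'\|^2+\frac\alpha\ell\|\pi-\pi'\|_1^2\le2\rho_0\|\pi-\pi'\|_1 .$$

Completing the square gives $\|g-g'\|\le\rho_0\sqrt\ell/\alpha$. Using $\|\pi-\pi'\|_1\le2$ instead gives $\|g-g'\|\le2\sqrt{\rho_0/\alpha}$. By exchangeability, the expected churn is at most $\frac12\mathbb E\|g-g'\|\le\min\{u\sqrt\ell,\sqrt u\}$. $\square$

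## C Proof of Theorem 3

Put $Q=d^{1/t}$. If $Q$ is below a constant depending only on $s$, then the right side of (4) is at most $u/10$ for small $c_s$, and Theorem 1 applies. We therefore assume that $Q$ is large in terms of $s$.

**Features.** Let $L$ be a large absolute constant, and set $N=\lceil L\lambda^{1/t}Q\rceil$. Then

$$N^t\ge L^t\lambda d\ge Lt\lambda d. \tag{5}$$

Choose a prime $p\in[Q/4,Q/2]$. Since $Q$ is large, $N\le2LQ^{s+1}\le p^{s+2}$. We can thus choose distinct polynomials $P_1,\dots,P_N$ over $\mathbb F_p$ with degree at most $s+2<p$ and zero constant term. Regard

$$v_b=p^{-1/2}\big(e^{2\pi iP_b(z)/p}\big)_{z\in\mathbb F_p}$$

as a unit vector in $\mathbb R^{2p}$, and put $K(b,b')=v_b\cdot v_{b'}$. By (F3), $|K(b,b')|\le\kappa$ for $b\ne b'$, where $\kappa=(s+1)/\sqrt p<1$. Moreover,

$$\frac1\kappa\ge\frac{d^{1/(2t)}}{2(s+1)},\qquad \kappa^2N\le8L(s+1)^2\lambda^{1/t}. \tag{6}$$

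Let $\Omega=[N]^t$. Give $x\in\Omega$ the feature vector $v_{x_1}\otimes\dots\otimes v_{x_t}$, which has dimension $(2p)^t\le d$. These vectors are distinct because $\kappa<1$. Padding with zeros, we identify $\Omega$ with a subset of $\mathbb R^d$. Write $\mathbb E_x$ for the uniform average over $\Omega$, and $\langle f,g\rangle=\mathbb E_xf(x)g(x)$.

**Labels.** For $0\le j\le t$, define the Gaussian field

$$G_j(x)=\theta^{(j)}_{x_1,\dots,x_j}\cdot\big(v_{x_{j+1}}\otimes\dots\otimes v_{x_t}\big).$$

The $\theta$'s are independent standard Gaussian vectors, one for each level and prefix. They are scalars when $j=t$. Each $G_j(x)$ has variance 1, and the covariance of $G_j$ is

$$K_j(x,x')=\prod_{i\le j}\mathbf 1\{x_i=x_i'\}\prod_{i>j}K(x_i,x_i'). \tag{7}$$

Set $a_0=1$ and $a_j=1/(4\sqrt t)$ for $j\ge1$. Let $W=\sum_{j=0}^ta_jG_j$, whose variance at each point is $\sigma^2=\sum_ja_j^2=17/16$.

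Let $\eta=25\alpha\le1/2$. Under $\mathcal D_W$, the point $X$ is uniform on $\Omega$ and

$$\mathbb E[Y\mid X=x]=\eta\operatorname{sign}W(x).$$

The learner's mean prediction and its response to level $j$ are

$$f(x)=\mathop{\mathbb E}_{T\sim\mathcal D_W^m}A_T(x),\qquad \tau_j=\frac{\mathbb E\langle f,G_j\rangle}{a_j}.$$

Here $f$ takes values in $[-1,1]$ and is determined by the signs of $W$. In $\tau_j$ and below, $\mathbb E$ is over the Gaussian variables.

**Lemma 1.** *We have $\max_j\tau_j\ge1/10$.*

*Proof of Lemma 1.* The function $\operatorname{sign}G_0$ is a halfspace. Accuracy on $\mathcal D_W$ therefore gives

$$\langle f,\operatorname{sign}W\rangle\ge\langle\operatorname{sign}G_0,\operatorname{sign}W\rangle-2\alpha/\eta .$$

At each point, the signs of $G_0$ and $W$ differ with probability $\arctan(1/4)/\pi\le0.08$. Also $2\alpha/\eta=0.08$. So $\omega=1-f\operatorname{sign}W$ satisfies $\mathbb E\,\mathbb E_x\omega\le0.24$. Since $0\le\omega\le2$, we get $\mathbb E\,\mathbb E_x\omega^2\le0.48$. By Cauchy–Schwarz,

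$$\sum_ja_j^2\tau_j=\mathbb E\langle f,W\rangle=\mathbb E\,\mathbb E_x\big[(1-\omega)|W|\big]\ge\sigma\big(\sqrt{2/\pi}-\sqrt{0.48}\big)\ge0.104\,\sigma .$$

Dividing by $\sum_ja_j^2=\sigma^2$ gives $\max_j\tau_j\ge0.104/\sigma\ge1/10$. $\square$

**Lemma 2.** *If $L$ is large enough, then $\tau_t\le1/20$.*

*Proof of Lemma 2.* The variables $G_t(x)$ are independent standard Gaussians. In case (b), $f$ is a mixture over the learner's output class. Then (F1) and (5) give

$$\tau_t\le4\sqrt t\,c_0\sqrt{\lambda d/N^t}\le4c_0/\sqrt L .$$

In case (a), reversing the sign of $W$ at one point changes the law of one example by a KL divergence of

$$N^{-t}\,\eta\ln\frac{1+\eta}{1-\eta}\le3\eta^2N^{-t}.$$

By Pinsker's inequality and (5), it changes every value of $f$ by at most $\delta=3\eta\sqrt{m/N^t}\le75/\sqrt L$.

Fix $x$, and condition on all the Gaussian variables except $g=G_t(x)$. Then $W(x)=R+a_tg$ with $R$ fixed, and all other values of $W$ are fixed. So $f(x)$ is a step function of $g$ with one jump, of size at most $\delta$, at $-R/a_t$.

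Let $\varphi$ be the standard normal density. Since $\mathbb E[g\mathbf 1\{g>z\}]=\varphi(z)$, removing the conditioning gives

$$\frac{|\mathbb E[f(x)g]|}{a_t}\le\delta\,\mathbb E\,\frac{\varphi(R/a_t)}{a_t}=\frac{\delta}{\sigma\sqrt{2\pi}} .$$

The equality holds because the last expectation is the density of $W(x)$ at zero. Averaging over $x$ gives $\tau_t\le30/\sqrt L$. $\square$

Write $x^{j\to b}$ for $x$ with its $j$th coordinate replaced by $b$.

**Lemma 3.** *For $1\le j\le t$,*

$$a_j(\tau_{j-1}-\tau_j)=\mathbb E_x\sum_{b\ne x_j}K(x_j,b)\,\mathbb E\big[f(x)\,G_j(x^{j\to b})\big].$$

*Proof of Lemma 3.* Fix $x$, and consider the centered Gaussian variable

$$\Lambda=\frac{G_{j-1}(x)}{a_{j-1}}-\frac1{a_j}\sum_{b=1}^NK(x_j,b)\,G_j(x^{j\to b}).$$

For every $x'\in\Omega$, formula (7) gives

$$\operatorname{Cov}(\Lambda,W(x'))=K_{j-1}(x,x')-\sum_bK(x_j,b)\,K_j(x^{j\to b},x')=0 .$$

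Since $\Lambda$ and $W$ are jointly Gaussian, they are independent. Hence $\mathbb E[f(x)\Lambda]=0$. Now average over $x$, and separate the term $b=x_j$, which contributes $\tau_j$. $\square$

*Proof of Theorem 3.* By Lemmas 1 and 2, some $j\in\{1,\dots,t\}$ has $\tau_{j-1}-\tau_j\ge1/(20t)$. Fix this $j$.

Let $k=\lceil uN\rceil\le N$. Partition $[N]$ into $B\le2N/k$ blocks $I$, each of size at most $k$. Define

$$Z_I(x)=\sum_{b\in I\setminus\{x_j\}}K(x_j,b)\,G_j(x^{j\to b}).$$

For fixed $x$, the variables $G_j(x^{j\to b})$ are independent across $b$. So the $Z_I(x)$ are independent centered Gaussians, each of variance at most $\kappa^2k$. Lemma 3 gives

$$\mathbb E_x\sum_I\mathbb E[f(x)Z_I(x)]\ge\frac1{80\,t^{3/2}}. \tag{8}$$

*Step 1: truncation.* Define $M>0$ by $M^2=2\ln\big(2\cdot160^2\,t^3\max\{1,\kappa^2N\}\big)$. Let $\bar Z_I$ be $Z_I$ clipped to $[-M\kappa\sqrt k,\,M\kappa\sqrt k]$. For a standard Gaussian $g$,

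$$\mathbb E(|g|-M)_+^2=2\int_0^\infty z^2\varphi(M+z)\,dz\le e^{-M^2/2}.$$

For fixed $x$, the differences $Z_I(x)-\bar Z_I(x)$ are independent and centered. Since $|f|\le1$,

$$\Big|\mathbb E\Big[f(x)\sum_I\big(Z_I(x)-\bar Z_I(x)\big)\Big]\Big|\le\big(B\kappa^2k\,e^{-M^2/2}\big)^{1/2}\le\frac1{160\,t^{3/2}}. \tag{9}$$

*Step 2: a local change.* Form $W^I$ from $W$ by independently redrawing every $\theta^{(j)}_{x_1,\dots,x_j}$ with $x_j\in I$. Let $f^I$ be the mean prediction under $\mathcal D_{W^I}$. It is independent of the centered variable $\bar Z_I(x)$, so

$$\mathbb E[f(x)\bar Z_I(x)]=\mathbb E\big[(f(x)-f^I(x))\bar Z_I(x)\big]\le M\kappa\sqrt k\;\mathbb E|f(x)-f^I(x)| .$$

Combining this with (8) and (9) gives

$$\sum_I\mathbb E\,\mathbb E_x|f-f^I|\ge\frac1{160\,t^{3/2}M\kappa\sqrt k}. \tag{10}$$

*Step 3: comparison with churn.* Fix any realization of $W$ and $W^I$. They agree outside $\{x:x_j\in I\}$, a set of mass at most $k/N$. On that set, their label probabilities differ by at most $\eta$.

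Interpolate linearly between $\mathcal D_W$ and $\mathcal D_{W^I}$ in

$$n=\Big\lceil\frac{\eta k}{\epsilon N}\Big\rceil=\Big\lceil\frac{25k}{uN}\Big\rceil\le\frac{26k}{uN}$$

equal steps. Each step is an $\epsilon$-change of labels: keep $X$, and generate both labels from one uniform variable. By Jensen's inequality, each step moves the mean prediction by at most $2C_\epsilon(A)$ in the norm $\mathbb E_x|\cdot|$.

The left side of (10) is therefore at most $2Bn\,C_\epsilon(A)\le104\,C_\epsilon(A)/u$. Using $k\le2\max\{1,uN\}$, we obtain

$$C_\epsilon(A)\ge\frac{u}{104\cdot160\,t^{3/2}M\kappa\sqrt k}\ge\frac{c}{t^{3/2}M}\min\Big\{\frac u\kappa,\ \sqrt{\frac{u}{\kappa^2N}}\Big\}.$$

By (6), $M=O_s\big(\sqrt{\ln(2t)+(\ln\lambda)/t}\,\big)$. Substituting (6) into the minimum as well gives (4). $\square$

## D Proof of Theorem 4

*Proof.* Write $V_{\mathcal D}(f)=\mathbb E[Yf(X)-\frac\alpha2f(X)^2]$, and let $V_T$ be its training average. Put $\zeta=\sup_{f\in\mathcal F_J}|V_T(f)-V_{\mathcal D}(f)|$.

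*Step 1: uniform convergence.* Let $R_j=\mathbb E\sup_{f\in\mathcal F_j}|\frac1m\sum_i\xi_if(X_i)|$, with independent uniform signs $\xi_i$. By (3) and (F2), $R_{j+1}\le R_j+2\cdot2R_j=5R_j$.

The map $z\mapsto yz-\frac\alpha2z^2$ is 2-Lipschitz on $[-1,1]$ and vanishes at zero. Symmetrization, (F2) and (F1) give

$$\mathbb E\zeta\le8c_0\,5^J\sqrt{d/m}\le\alpha u^2/4 .$$

The last inequality holds for large $c_1$, because $J=\lceil6\alpha/\epsilon^2\rceil$ and $u^{-2}\le\alpha/\epsilon^2$.

*Step 2: accuracy.* Let $M_j=\sup_{f\in\mathcal F_j}V_{\mathcal D}(f)$. Then

$$\mathbb E_{\mathcal D}[Yf_j(X)]\ge V_{\mathcal D}(f_j)\ge M_j-2\zeta\ge\sup_{h\in\mathcal H}\mathbb E_{\mathcal D}[Yh(X)]-\frac\alpha2-2\zeta .$$

The average of the $f_j$ thus has expected excess error at most $\alpha/4+\mathbb E\zeta\le\alpha$.

*Step 3: churn.* The increments $\Delta_j=M_{j+1}-M_j$ are nonnegative and sum to at most 3. Use primes for the corresponding quantities after an $\epsilon$-change.

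Fix $T$, $T'$ and $j<J$, and let $w=[f_j-f_j']_u$. By (3), both $f_j-w$ and $f_j'+w$ lie in $\mathcal F_{j+1}$. Therefore

$$V_{\mathcal D}(f_j-w)-V_{\mathcal D}(f_j)=\mathbb E_{\mathcal D}\big[-Yw+\alpha f_jw-\tfrac\alpha2w^2\big]\le\Delta_j+2\zeta,$$

$$V_{\mathcal D'}(f_j'+w)-V_{\mathcal D'}(f_j')=\mathbb E_{\mathcal D'}\big[Yw-\alpha f_j'w-\tfrac\alpha2w^2\big]\le\Delta_j'+2\zeta'.$$

The second integrand is at most $2u$ in absolute value. Replacing $\mathcal D'$ by $\mathcal D$ thus changes its expectation by at most $4u\epsilon$. After this replacement, add the two inequalities. The label terms cancel, leaving

$$\alpha\,\mathbb E_{\mathcal D}\big[(f_j-f_j')w-w^2\big]\le4u\epsilon+\Delta_j+\Delta_j'+2\zeta+2\zeta'.$$

Pointwise, $(f_j-f_j')w-w^2=u\,(|f_j-f_j'|-u)_+$. Hence

$$\mathbb E_{\mathcal D}|f_j-f_j'|\le5u+\frac{\Delta_j+\Delta_j'+2\zeta+2\zeta'}{\alpha u}.$$

Average over $j$ and over the training sets. The triangle inequality gives

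$$2\,\mathbb E\,C(A_T,A_{T'})\le5u+\frac{6/J+\alpha u^2}{\alpha u}\le7u,$$

so $C_\epsilon(A)\le4u$. $\square$
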